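# The perturbed convex combination method without a step-growth safeguard: convergence and divergence on affine monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbed convex combination method of Alsahli, Salisu and Alotaibi is Tseng's method with a weight $\chi$ on the previous iterate. Each step size must satisfy one secant inequality with a constant $\sigma$, but the known convergence theory also restricts the ratio of successive steps. We ask what happens when that restriction is dropped. For solvable unconstrained affine monotone problems with closed range, the answer is discontinuous in $\chi$. If $\chi=0$ and $\sigma\le0.12$, the largest permitted step gives linear convergence in every Hilbert space. If $0<\chi\le1/2$ and $\sigma\le\chi^2$, it diverges from suitable initial data on a positive diagonal $2\times2$ matrix. A second secant inequality, taken at the convex combination, restores linear convergence from equal initial points when $\chi\le1/2$ and $\sigma\le1/16$. For normal operators it does so whenever $\sigma^2+\chi<1$. The estimates are dimension-free and include skew operators. They also give local convergence at nonsingular interior solutions of smooth finite-dimensional pseudo-monotone problems. Examples show that global convergence can fail for a one-route blood supply network, under one linear constraint, and for non-normal matrices when $\chi=0$ and $0.53\le\sigma<1$.

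**Keywords:** variational inequality; adaptive step size; convex combination; Tseng's method; Kato's inequality; linear convergence

**Mathematics Subject Classification:** 47H05, 49J40, 65F10, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal A:\mathcal H\to\mathcal H$. The associated variational inequality problem is

$$\text{find } x^*\in C \text{ such that } \langle\mathcal A(x^*),w-x^*\rangle\ge0\quad\forall w\in C. \tag{1.1}$$

Its solution set is denoted by $\mathcal S$. Two standard methods for monotone Lipschitz operators are those of Korpelevich [2] and Tseng [3]. Alsahli, Salisu and Alotaibi [1] recently modified Tseng's method to

$$\begin{cases}y_n=\chi z_{n-1}+(1-\chi)z_n,\\ w_n=\Pi_C\big(y_n-\beta_n\mathcal A(z_n)\big),\\ z_{n+1}=w_n+\beta_n\big(\mathcal A(z_n)-\mathcal A(w_n)\big),\end{cases} \tag{1.2}$$

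and applied it to blood supply networks. Their algorithm prescribes no formula for the step size. It accepts any $\beta_{n+1}$ with

$$\beta_{n+1}\|\mathcal A(w_n)-\mathcal A(z_n)\|\le\sigma\|w_n-z_n\|. \tag{T1}$$

Their weak convergence theorem, for $\chi\in(0,1/2)$ and $\sigma\in(0,1/\sqrt2)$, assumes in addition that $\beta_n/\beta_{n+1}$ has a limit not exceeding $1$.

This raises a natural question: *is (T1) enough by itself, and may one take the largest step that it allows?* The difficulty is that (T1) tests the new step on the old secant, whereas the usual descent argument needs the step and the secant of the same iteration.

The adaptive rules without line search that we know for (1.1) avoid this difficulty by limiting the growth of the step. The steps are nonincreasing in [4] and have summable increments in [5]. The golden ratio algorithm [6] and the adaptive forward–reflected–backward method [7] bound $\beta_{n+1}/\beta_n$. The non-monotone extragradient rule of [8] uses two local Lipschitz estimates together with a growth factor.

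Without such a limit, equality in (T1) gives a damped step of Barzilai–Borwein type [9]. For the gradient method on symmetric positive definite systems, Barzilai–Borwein steps were shown to converge in [10], with linear rates in [11, 12]. Yang and Yuan have obtained the sharp asymptotic rate [13] and a Lyapunov function built from extreme spectral projections [14]. These works rely on a symmetric spectral decomposition, and the nonsymmetric analysis in [15] treats two unknowns. Moreover, no result on the gradient method with positive steps can cover all monotone operators, since a forward step never reduces the error for a skew operator.

The aim of this work is to answer the question for (1.2). The answer involves a second inequality,

$$\beta_{n+1}\|\mathcal A(w_n)-\mathcal A(y_n)\|\le\sigma\|w_n-y_n\|, \tag{T2}$$

which coincides with (T1) when $\chi=0$. On affine monotone equations, (T1) with a small absolute constant $\sigma$ is enough for Tseng's method. For every $\chi\in(0,1/2]$ it is not enough, however small $\sigma$ is, and adding (T2) repairs the method. Table 1 lists the results.

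**Table 1.** Behavior of (1.2) with no restriction on step growth. The first three rows assume $C=\mathcal H$, $\mathcal S\ne\emptyset$, closed range and $z_0=z_1$. The largest permitted steps are used in all rows but the last.

| Problem | Tests | Parameters | Outcome |
|---|---|---|---|
| Affine monotone | (T1) | $\chi=0$, $\sigma\le0.12$ | Linear convergence (Corollary 3.3) |
| Affine monotone | (T1), (T2) | $\chi\le1/2$, $\sigma\le1/16$ | Linear convergence (Corollary 3.3) |
| Affine monotone, normal | (T1), (T2) | $\sigma^2+\chi<1$ | Linear convergence (Corollary 3.3) |
| Positive diagonal, $\mathbb R^2$ | (T1) | $0<\chi\le1/2$, $\sigma\le\chi^2$ | Can diverge (Theorem 3.4) |
| One-route blood network | (T1), (T2) | $\chi<1$, $\sigma<1$ | Can cycle (Proposition 4.1) |
| Linear monotone, $\mathbb R^5$ | (T1) | $\chi=0$, $0.53\le\sigma<1$ | Can diverge (Proposition 5.1) |
| Positive definite, $C$ a line | (T1) | $\chi=0$, $\sigma<1$ | Some permitted steps diverge (Example 5.3) |

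To our knowledge, these are the first convergence results for an extragradient-type method with delayed secant steps of unrestricted growth that cover all monotone matrices. The distance to the solution may increase greatly along the way. We therefore measure the error after applying a negative power of the linear part of $\mathcal A$, and use an inequality of Kato [16] to transfer the old tests to the new iterate.

## 2. Preliminaries

Throughout, $0\le\chi<1$, $0<\sigma<1$, and $T(t)=1-t+t^2$. A bounded linear operator $M$ is *monotone* if $\langle Mu,u\rangle\ge0$ for all $u$, and *normal* if $M^*M=MM^*$. Symmetric and skew operators are normal. A mapping $\mathcal A$ is *pseudo-monotone* if $\langle\mathcal A(x),y-x\rangle\ge0$ implies $\langle\mathcal A(y),y-x\rangle\ge0$.

Let $M\ne0$ be monotone with closed range $\mathcal R$. Since $M+M^*$ is positive semidefinite, $\langle Mu,u\rangle=0$ implies $Mu=-M^*u$. Hence $\ker M=\ker M^*=\mathcal R^\perp$, and $M$ is boundedly invertible on $\mathcal R$. We write

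$$L=\|M\|,\qquad \gamma=\inf_{u\in\mathcal R,\ \|u\|=1}\|Mu\|,\qquad \zeta=\inf_{u\in\mathcal R,\ \|u\|=1}\langle Mu,u\rangle,\qquad \kappa=\frac L\gamma.$$

Thus $\gamma>0$ and $0\le\zeta\le\gamma$.

The first lemma is Tseng's estimate [3], with the convex combination expanded as in [17].

**Lemma 2.1.** *Let $M$ be linear. Put $y=\chi z^-+(1-\chi)z$, $w=y-\beta Mz$, $v=z-w$ and $z^+=w+\beta Mv$. Then, in any inner product,*

$$\|z^+\|^2+\chi\|z\|^2\le\|z\|^2+\chi\|z^-\|^2-(1-\chi)\|v\|^2+\beta^2\|Mv\|^2-2\beta\langle Mw,w\rangle. \tag{2.1}$$

*Proof.* The function $\ell(x)=\|x\|^2-\|x-w\|^2$ is affine, and $z^+=y-\beta Mw$. Therefore

$$\ell(z^+)=\chi\ell(z^-)+(1-\chi)\ell(z)-2\beta\langle Mw,w\rangle.$$

Rearrange and discard the term $-\chi\|z^--w\|^2$. □

**Lemma 2.2** (Kato [16]). *If $M$ is monotone, then $\|Mu\|^2\le2\|u\|\,\|M^2u\|$ for all $u$.*

*Proof.* With $\chi=0$ and $z=u$, inequality (2.1) gives $\beta^2\|Mu\|^2\le\|u\|^2+\beta^4\|M^2u\|^2$ for all $\beta>0$. Divide by $\beta^2$ and take the infimum over $\beta$. □

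For an invertible monotone $M$ and an integer $k\ge2$, define

$$(u,u')=\langle M^{-k}u,M^{-k}u'\rangle,\qquad |u|=\|M^{-k}u\|. \tag{2.2}$$

Since $M$ commutes with $M^{-k}$, we have $(Mu,u)\ge\zeta|u|^2$ and $|Mu|\ge\gamma|u|$. In particular, both lemmas apply in this inner product.

**Lemma 2.3.** *Let $M$ be invertible and monotone, let $K$ be a positive multiple of $M$, and suppose that $\|Ku\|\le\sigma\|u\|$.*

*(i) If $k=2$, then*

$$|K^3u|\le\sigma|K^2u|,\qquad |K^2u|\le2\sigma|Ku|,\qquad |Ku|\le4\sigma|u|.$$

*(ii) Let $M$ be normal and $\sigma<\rho<1$. Let $E$ be the spectral projection of $(K^*K)^{1/2}$ for $(\rho,\infty)$. Then, for $j=1,2,3$,*

$$|EK^ju|\le\varepsilon_k\min\{|u|,|Ku|\},\qquad \varepsilon_k:=\frac{(\sigma/\rho)^k}{\sqrt{\rho^2-\sigma^2}}.$$

*Proof.* (i) The first inequality restates the hypothesis. By Lemma 2.2, $|K^2x|\le s|Kx|$ implies $|Kx|\le2s|x|$. Apply this with $x=Ku$ and then with $x=u$.

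(ii) Let $\mu$ be the spectral measure of $(K^*K)^{1/2}$ at $u$, and put $m=\mu([0,\sigma])$. The hypothesis says that $\int(t^2-\sigma^2)\,d\mu\le0$. Hence

$$\Big(1-\frac{\sigma^2}{\rho^2}\Big)\int_{t>\rho}t^2\,d\mu\le\int_{t>\rho}(t^2-\sigma^2)\,d\mu\le\sigma^2m.$$

Since $j\le k+1$, it follows for $i=0,1$ that

$$\int_{t>\rho}t^{2j-2k}\,d\mu\le\frac{\rho^{-2k}\sigma^2m}{\rho^2-\sigma^2}=\varepsilon_k^2\,\sigma^{2-2k}m\le\varepsilon_k^2\int t^{2i-2k}\,d\mu.$$

By normality, the first and last integrals equal $|EK^ju|^2$ and $|K^iu|^2$, up to a common positive factor. □

## 3. The algorithm without a growth safeguard and its convergence analysis

**Algorithm 1.** Convex combination method with one or two secant tests.

1. Choose $\chi\in[0,1)$, $\sigma\in(0,1)$, $\beta_1>0$ and $z_0,z_1\in\mathcal H$. Set $n=1$.
2. Compute $y_n$, $w_n$ and $z_{n+1}$ from (1.2).
3. Choose $\beta_{n+1}>0$ satisfying (T1) (*one-secant version*), or both (T1) and (T2) (*two-secant version*).
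4. Increase $n$ by one and go to step 2.

The steps are called *maximal* if step 3 always takes the largest permitted value. If the tests impose no bound, the maximal rule keeps $\beta_{n+1}=\beta_n$.

**Remark 3.1.** The one-secant version is the algorithm of [1]. For affine $\mathcal A$, test (T2) requires no new evaluation, because $\mathcal A(y_n)=\chi\mathcal A(z_{n-1})+(1-\chi)\mathcal A(z_n)$. For nonlinear $\mathcal A$ and $\chi>0$, it requires one.

We use either of the following conditions on the parameters and on a monotone operator $M$.

- **(P1)** $\ 4\sigma+8\sigma(\chi+3\sigma)\sqrt{2-\chi}<\sqrt{1-\chi}$.
- **(P2)** $\ M$ is normal and $\sigma^2+\chi<1$.

Condition (P1) holds if $\chi\le1/2$ and $\sigma\le1/16$, and also if $\chi=0$ and $\sigma\le0.12$. The inequality in (P2) holds throughout the parameter range of [1].

**Theorem 3.2.** *Let $C=\mathcal H$ and $\mathcal A(x)=Mx+f$, where $M\ne0$ is bounded and monotone with closed range $\mathcal R$. Suppose that $\mathcal S\neq\emptyset$, that $z_1-z_0\in\mathcal R$, and that (P1) or (P2) holds. Put $x^*=\Pi_{\mathcal S}(z_1)$ and $R=\|z_0-x^*\|+\|z_1-x^*\|$. Then every run of the two-secant version satisfies, for $n\ge2$,*

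$$\|z_n-x^*\|+\|w_n-x^*\|\le c_1\kappa^k(1+\gamma\beta_1)^2R\,\exp\Big(-c_2\sum_{j=2}^{n-1}(\zeta\beta_j+\gamma^2\beta_j^2)\Big). \tag{3.1}$$

*The positive constants $c_1,c_2,k$ depend only on $\chi$ and $\sigma$. Under (P1), one can take $k=2$.*

*Proof.* All iterates lie in $x^*+\mathcal R$. After translating and restricting to $\mathcal R$, we may assume that $x^*=0$, $f=0$ and $M$ is invertible. Normality is preserved, because $\mathcal R$ reduces $M$. We use the norm (2.2) and write

$$v_n=z_n-w_n,\quad \Delta_n=z_{n+1}-z_n,\quad d_n=|v_n|,\quad e_n=\beta_n|Mv_n|,\quad h_n=\sqrt{d_n^2+e_n^2}.$$

By (1.2),

$$v_n=\chi\Delta_{n-1}+\beta_nMz_n,\qquad \Delta_n=-(I-\beta_nM)v_n. \tag{3.2}$$

Monotonicity gives

$$|(I-\beta_nM)x|^2\le|x|^2+|\beta_nMx|^2\quad\text{for all }x. \tag{3.3}$$

In particular, $|\Delta_n|\le h_n$.

*Step 1: transferring the tests to the next iterate.* We show that there are $k\ge2$ and $p,q>0$, depending only on $\chi$ and $\sigma$, such that

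$$e_{n+1}\le p\,d_{n+1}+q\,h_n\quad(n\ge1),\qquad \omega:=p+q\sqrt{2-\chi}<\sqrt{1-\chi}. \tag{3.4}$$

Fix $n$, and put $K=\beta_{n+1}M$ and $g=Kz_n$. Since $y_n-w_n=\beta_nMz_n$, tests (T1) and (T2) say that Lemma 2.3 applies to $u=v_n$ and to $u=g$. From (3.2),

$$v_{n+1}=g+(\chi I+K)\Delta_n. \tag{3.5}$$

Suppose that (P1) holds, and take $k=2$. The vector $\beta_nMv_n$ is a multiple of $Kv_n$, so Lemma 2.3(i) gives

$$|Kv_n|\le4\sigma d_n,\quad |K^2v_n|\le8\sigma^2d_n,\quad |K\beta_nMv_n|\le2\sigma e_n,\quad |K^2\beta_nMv_n|\le2\sigma^2e_n.$$

The ratio $\beta_n/\beta_{n+1}$ does not appear in these bounds. By (3.3), they imply $|K\Delta_n|\le4\sigma h_n$ and $|K^2\Delta_n|\le8\sigma^2h_n$. Thus (3.5) gives $|g|\le d_{n+1}+(\chi+4\sigma)h_n$. Applying $K$ to (3.5), we obtain

$$e_{n+1}\le4\sigma|g|+(4\chi\sigma+8\sigma^2)h_n\le4\sigma d_{n+1}+8\sigma(\chi+3\sigma)h_n.$$

This proves (3.4) under (P1).

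Suppose that (P2) holds. Fix $\rho\in(\sigma,\sqrt{1-\chi})$, and take $k$ so large that

$$\rho+\varepsilon_k+4\varepsilon_k\sqrt{2-\chi}<\sqrt{1-\chi}.$$

The projection $E$ of Lemma 2.3(ii) commutes with $M$, and $|Kx|\le\rho|x|+|EKx|$ for every $x$. That lemma and (3.3) give $|EK^j\Delta_n|\le\varepsilon_kh_n$ for $j=1,2$. Consequently $|K\Delta_n|\le(\rho+\varepsilon_k)h_n\le h_n$, and so $|g|\le d_{n+1}+2h_n$. Applying $EK$ to (3.5) yields

$$e_{n+1}\le\rho d_{n+1}+\varepsilon_k|g|+2\varepsilon_kh_n\le(\rho+\varepsilon_k)d_{n+1}+4\varepsilon_kh_n.$$

This proves (3.4) under (P2).

*Step 2: a Lyapunov function.* Put $P=\omega p$ and $Q=\omega q/\sqrt{2-\chi}$. By (3.4) and the Cauchy–Schwarz inequality,

$$h_n^2\le(1+P)d_n^2+Qh_{n-1}^2\qquad(n\ge2). \tag{3.6}$$

Since $P+(2-\chi)Q=\omega^2<1-\chi$, we have $Q<1$ and can choose $\Lambda$ with

$$\frac1{1-Q}<\Lambda<\frac{2-\chi}{1+P}.$$

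For $n\ge2$, define

$$V_n=|z_n|^2+\chi|z_{n-1}|^2+(\Lambda-1)h_{n-1}^2.$$

Lemma 2.1 and (3.6) give

$$\begin{aligned}V_{n+1}-V_n&\le-(2-\chi)d_n^2+\Lambda h_n^2-(\Lambda-1)h_{n-1}^2-2\zeta\beta_n|w_n|^2\\&\le-c_0\big(d_n^2+h_{n-1}^2+\zeta\beta_n|w_n|^2\big),\end{aligned} \tag{3.7}$$

where $c_0=\min\{2-\chi-\Lambda(1+P),\ \Lambda(1-Q)-1\}\in(0,1)$.

*Step 3: the rate.* If $v_{n-1}=z_{n-1}=0$, then all later iterates vanish and $V_n=V_{n+1}=0$. Otherwise, one of the tests gives $\zeta\beta_n\le\gamma\beta_n\le\sigma<1$. In that case (3.2) and the triangle inequality give

$$\gamma\beta_n|z_n|\le d_n+h_{n-1},\qquad \zeta\beta_n|z_n|^2\le2\zeta\beta_n|w_n|^2+2d_n^2,\qquad V_n\le3|z_n|^2+(\Lambda+1)h_{n-1}^2.$$

Hence $(\zeta\beta_n+\gamma^2\beta_n^2)V_n$ is at most $2\Lambda+14$ times the last bracket in (3.7). In both cases,

$$V_{n+1}\le\exp\big(-2c_2(\zeta\beta_n+\gamma^2\beta_n^2)\big)V_n,\qquad c_2=\frac{c_0}{4\Lambda+28}.$$

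It remains to return to the original norm. Since $|M^jx|\le\gamma^{j-k}\|x\|$ for $j=0,1,2$, formula (3.2) gives $h_1\le\gamma^{-k}(1+\gamma\beta_1)^2R$. Also $V_2\le3|z_1|^2+(\Lambda+1)h_1^2$. Finally, $|z_n|^2\le V_n$, and $d_n^2\le V_n/c_0$ by (3.7). Together with $\|x\|\le L^k|x|$, these bounds give (3.1). □

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, maximal steps give*

$$\|z_n-x^*\|\le c_1\kappa^k(1+\gamma\beta_1)^2R\,\exp\Big(-c_2\Big(\frac{\sigma\zeta}{L}+\frac{\sigma^2}{\kappa^2}\Big)(n-2)\Big)\qquad(n\ge2).$$

*When $\chi=0$, this holds for the one-secant version.*

*Proof.* Until the iteration becomes stationary at $x^*$, the tests impose a finite bound, and that bound is at least $\sigma/L$. For $\chi=0$, the two versions coincide. □

The estimate does not deteriorate as $\beta_1\to0$, whereas a nonincreasing rule can never recover from a small first step. For $\chi=0$, the range $\sigma<1$ in (P2) is exact: if $M=I$ and $\sigma=\beta_1=1$, then $z_n$ is constant.

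We next show that (T2) cannot be omitted when $\chi>0$. The reason is visible in (3.2). The two terms of $v_n$ can nearly cancel in a steep direction, so (T1) can overlook a large error in that direction.

**Theorem 3.4.** *Let $0<\chi\le1/2$ and $0<\sigma\le\chi^2$. There are $\varepsilon,\delta,\beta_1>0$ and $G>1$ such that, for*

$$C=\mathbb R^2,\qquad \mathcal A=\operatorname{diag}(1,\varepsilon),\qquad z_0=z_1=(1,\delta),$$

*the one-secant version with maximal steps satisfies $w_n\ne z_n$ for all $n$ and $\|z_{3m+1}\|\ge G^m$ for all $m\ge0$.*

*Proof.* Write $z_n=(x_n,t_n)$ and $z_n-w_n=(a_n,b_n)$. By (3.2),

$$\begin{aligned}a_n&=\chi(x_n-x_{n-1})+\beta_nx_n,& x_{n+1}&=x_n-(1-\beta_n)a_n,\\ b_n&=\chi(t_n-t_{n-1})+\varepsilon\beta_nt_n,& t_{n+1}&=t_n-(1-\varepsilon\beta_n)b_n.\end{aligned} \tag{3.8}$$

When $(a_n,b_n)\ne0$, the maximal step is

$$\beta_{n+1}=\sigma\sqrt{\frac{a_n^2+b_n^2}{a_n^2+\varepsilon^2b_n^2}}. \tag{3.9}$$

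*Step 1: an expanding reference cycle.* Run the first line of (3.8) from $x_0=x_1=1$ with steps $(B,\sigma,\sigma)$, where $B>1$. Mark the resulting values with bars. With $H=T(B)>1$ and $D=(1-\sigma)(\chi+\sigma)^2-\sigma$, we obtain

$$\bar a_1=B,\qquad \bar x_2=H,\qquad \bar a_2=(\chi+\sigma)H-\chi>\sigma,\qquad \bar x_3=H-(1-\sigma)\bar a_2,$$

$$\bar a_3=\sigma H-(1-\sigma)(\chi+\sigma)\bar a_2=\chi(1-\sigma)(\chi+\sigma)-DH.$$

The assumptions on $\chi$ and $\sigma$ give

$$D\ge\chi^2-\sigma+\chi\sigma(2-\chi-2\sigma)>0,\qquad D-(1-\sigma)\chi^2=\sigma\big[(1-\sigma)(2\chi+\sigma)-1\big]<0.$$

Thus there is a unique $B_*>1$ with $T(B_*)=\chi(1-\sigma)(\chi+\sigma)/D$. The function $\bar a_3(B)$ changes sign at $B_*$, and

$$\bar x_4(B_*)=\bar x_3(B_*)=\frac{(1-\sigma)\chi^2}{D}>1.$$

Fix $G\in(1,\bar x_4(B_*))$. For small $\eta>0$, the interval $J=[B_*-\eta,B_*+\eta]$ lies in $(1,\infty)$, and $\bar x_4>G$ on $J$.

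*Step 2: the second coordinate.* We claim that $\eta$ and $\varepsilon$ can be fixed so that the following holds for every $\delta>0$. As long as the steps stay within $\eta$ of the pattern $B_*,\sigma,\sigma,B_*,\sigma,\sigma,\dots$, we have

$$|b_n|\le2\delta\qquad\text{and}\qquad b_{3m+3}>0. \tag{3.10}$$

Require $\varepsilon(B_*+\eta)<\sigma$. Summing (2.1) for the second coordinate gives $(1-\chi-\sigma^2)b_n^2\le(1+\chi)\delta^2$. This proves the first inequality.

For the second, put $u_0=0$ and $u_n=b_n/(\varepsilon t_n)$. Then $u_1=\beta_1$, and

$$\frac{t_{n+1}}{t_n}=1-\varepsilon(1-\varepsilon\beta_n)u_n,\qquad u_{n+1}=\beta_{n+1}-\chi(1-\varepsilon\beta_n)u_n\frac{t_n}{t_{n+1}}.$$

At $\varepsilon=\eta=0$, the ratios equal $1$, and these recurrences send $u_{3m}\in[0,B_*]$ to

$$u_{3m+3}=\sigma(1-\chi)+\chi^2(B_*-\chi u_{3m}).$$

These values form a compact subset of $(0,B_*)$. By uniform continuity, for small $\varepsilon$ and $\eta$ the three ratios remain positive and $u_{3m+3}\in(0,B_*)$. Induction on $m$ proves (3.10).

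*Step 3: choosing $\beta_1$.* For one sufficiently small $\delta$, we construct nested compact intervals $I_m\subset J$. Writing $n=3m+1$, we require that $\beta_1\mapsto\beta_n$ map $I_m$ onto $J$, and that for every $\beta_1\in I_m$:

- $(a_j,b_j)\neq0$ for $j<n$;
- $\beta_1,\dots,\beta_n$ stay within $\eta$ of the pattern;
- $x_n\ge G^m$ and $|x_n-x_{n-1}|\le2\delta$.

Take $I_0=J$, and suppose that $I_m$ has been constructed. Since $x_n\ge1$, $\bar a_1>1$ and $\bar a_2>\sigma$, formulas (3.8)–(3.10) give, successively,

$$\begin{aligned}a_n/x_n&=\bar a_1(\beta_n)+O(\delta),&\beta_{n+1}&=\sigma+O(\delta),\\ a_{n+1}/x_n&=\bar a_2(\beta_n)+O(\delta),&\beta_{n+2}&=\sigma+O(\delta),\\ a_{n+2}/x_n&=\bar a_3(\beta_n)+O(\delta),&x_{n+3}/x_n&=\bar x_4(\beta_n)+O(\delta).\end{aligned}$$

The implied constants are independent of $m$ and of $\beta_1\in I_m$. For small $\delta$, the two new steps therefore lie in $(0,1)$ and within $\eta$ of $\sigma$, and $x_{n+3}\ge Gx_n$.

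By (3.10), $0<b_{n+2}\le2\delta$, so $r=a_{n+2}/b_{n+2}$ is continuous on $I_m$. The values of $\bar a_3$ at the endpoints of $J$ have opposite signs. Hence, for small $\delta$ independent of $m$, the function $r$ takes both a negative value and a value greater than $1$.

By (3.9), $\beta_{n+3}=\phi(r)$, where $\phi(r)=\sigma\sqrt{(r^2+1)/(r^2+\varepsilon^2)}$. This function decreases on $[0,1]$, with $\phi(0)>\max J$ and $\phi(1)<1<\min J$. It therefore maps some interval $[r_1,r_2]\subset(0,1)$ onto $J$. Choose a compact interval $I_{m+1}\subset I_m$ that $r$ maps onto $[r_1,r_2]$. On this interval,

$$|x_{n+3}-x_{n+2}|\le|a_{n+2}|\le b_{n+2}\le2\delta.$$

This completes the induction. Any $\beta_1\in\bigcap_mI_m$ has the required properties. □

A step permitted for one value of $\sigma$ is permitted for all larger values. Thus, for every $\chi\in(0,1/2]$ and every $\sigma$, test (T1) allows a divergent run whose steps are bounded above and away from zero. This does not contradict [1], since $\beta_n/\beta_{n+1}$ has no limit here.

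We now pass to smooth operators by comparison with the linearized iteration, a device used for gradient methods in [18].

**Theorem 3.5.** *Let $\mathcal H$ be finite-dimensional. Let $\mathcal A$ be pseudo-monotone and continuously differentiable near a solution $x^*\in\operatorname{int}C$. Suppose that $M=\mathcal A'(x^*)$ is invertible and that (P1) or (P2) holds. Then, for each $\beta_1>0$, the two-secant version with maximal steps converges R-linearly to $x^*$ whenever $z_0$ and $z_1$ are sufficiently close to $x^*$.*

*Proof.* Take $x^*=0$. Then $\mathcal A(0)=0$, and pseudo-monotonicity gives $\langle\mathcal A(x),x\rangle\ge0$. Hence $M$ is monotone. On some ball $U\subset C$ about $0$,

$$\tfrac\gamma2\|x-x'\|\le\|\mathcal A(x)-\mathcal A(x')\|\le2L\|x-x'\|.$$

Let $J\subset(0,\infty)$ be a compact interval containing $\beta_1$, $\sigma/(2L)$ and $2\sigma/\gamma$. Maximal steps starting in $J$ remain in $J$ while the points remain in $U$.

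Put $R_n=\|z_{n-1}\|+\|z_n\|$. By Theorem 3.2, there is $N$ such that every unconstrained two-secant run for $M$ with steps in $J$ satisfies $R_{N+1}\le R_1/4$.

Consider a run for $\mathcal A$ with maximal steps, any first step in $J$, and small $R_1$. During its first $N$ iterations, all points have norm at most a fixed multiple of $R_1$. They therefore lie in $U$, and the projection is inactive.

We claim that $R_{N+1}\le R_1/2$ for all sufficiently small $R_1$. Otherwise, take runs violating this inequality with $R_1\to0$, and divide their points by $R_1$. Along a subsequence, the scaled points and the steps of the first $N$ iterations converge. The limits satisfy (1.2), (T1) and (T2) for $M$ with $C=\mathcal H$, and they have $R_1=1$ and $R_{N+1}\ge1/2$. Continuing this run with the permitted step $\sigma/(2L)$ contradicts the choice of $N$.

Applying the claim to successive blocks of $N$ iterations proves the theorem. □

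## 4. A cycle in a blood supply chain network

Theorem 3.5 cannot be made global, even for the smallest network of the kind studied in [1]. Consider one lossless route to one hospital, carrying a flow $x$ at cost $\sigma x^2/2$. Let demand be uniform on $[0,U]$, with distribution function $F$, and let $\pi^{(1)},\pi^{(2)}>0$ be the shortage and surplus penalties. Then $C=[0,\infty)$ and

$$\mathcal A(x)=\sigma x-\pi^{(1)}\big(1-F(x)\big)+\pi^{(2)}F(x). \tag{4.1}$$

This operator is strongly monotone and Lipschitz continuous. Related one-dimensional failures of secant steps for the gradient method appear in [19, 20].

**Proposition 4.1.** *For every $\chi\in[0,1)$ and $\sigma\in(0,1)$, there are a problem (4.1) and initial data for which both versions of Algorithm 1 with maximal steps enter a cycle of period two.*

*Proof.* Choose $D>0$ such that

$$\chi+s(D+\chi+\sigma)=\frac1{1-\sigma s},\qquad\text{where } s=\frac{\sigma D}{D+1}. \tag{4.2}$$

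Such a $D$ exists: the left side is smaller at $D=0$, and only the left side is unbounded as $D\to\infty$. The right side equals $(D+1)/(1+(1-\sigma^2)D)$, which lies in $(1,D+1)$. Set

$$U=D+1-\frac1{1-\sigma s}\in(0,D),\qquad \pi^{(1)}=1-\chi,\qquad \pi^{(2)}=\chi+(1-\sigma)D.$$

Start from $z_0=D+1$, $z_1=D$ and $\beta_1=1$. Then $y_1=\mathcal A(z_1)=D+\chi$, so $w_1=0$ and $z_2=D+1$. The secant slopes in (T1) and (T2) are, respectively,

$$\frac{D+1}{D}\qquad\text{and}\qquad\frac{D+1+\sigma\chi}{D+\chi}\le\frac{D+1}D.$$

Both versions therefore choose $\beta_2=s$.

Next, $y_2=D+1-\chi$ and $\mathcal A(z_2)=D+\chi+\sigma$, so (4.2) gives $w_2=U$. The points $w_2,y_2,z_2$ lie in $[U,\infty)$, where $\mathcal A$ has slope $\sigma$. Hence $\beta_3=1$ and

$$z_3=z_2-(1-\sigma s)(z_2-w_2)=D.$$

Thus $(z_2,z_3,\beta_3)=(z_0,z_1,\beta_1)$. □

## 5. Additional examples

In this section $\chi=0$, so the two versions coincide. For $C=\mathcal H$ and $\mathcal A=M$ linear, the residuals $g_n=Mz_n$ and the maximal steps satisfy

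$$g_{n+1}=T(\beta_nM)g_n,\qquad \beta_{n+1}=\sigma\frac{\|g_n\|}{\|Mg_n\|}. \tag{5.1}$$

The first result shows that normality cannot be dropped from (P2), even for $\sigma<1/\sqrt2$.

**Proposition 5.1.** *Let $\chi=0$ and $0.53\le\sigma<1$. There are an invertible monotone $5\times5$ matrix $M$ and initial data for which (5.1) diverges geometrically.*

*Proof.* We seek steps of period four,

$$(\beta_1,\beta_2,\beta_3,\beta_4)=(\varepsilon s,\,1,\,b,\,\varepsilon),$$

with $(\varepsilon,b,s)$ near $(0,1,\sigma)$. Put $\Phi(\lambda)=\prod_{j=1}^4T(\beta_j\lambda)$. We first construct $M$ with $\Phi(M)=(1+\varepsilon)I$, and then make the steps maximal.

*A three-dimensional block.* At $\varepsilon=0$ and $b=1$, the equation $\Phi(\lambda)=1+\varepsilon$ reads

$$\lambda(\lambda-1)(\lambda^2-\lambda+2)=0.$$

Its three nonzero roots are simple, so they continue smoothly in $(\varepsilon,b,s)$. Their reciprocals are the roots of a real cubic $\nu^3-\alpha_1\nu^2+\alpha_2\nu-\alpha_3$, with $(\alpha_1,\alpha_2,\alpha_3)=(3/2,1,1/2)$ at the base point. This cubic is the characteristic polynomial of

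$$W=\begin{pmatrix}\alpha_1&-p&0\\p&0&-q\\0&q&0\end{pmatrix},\qquad q=\sqrt{\alpha_3/\alpha_1},\quad p=\sqrt{\alpha_2-q^2}.$$

The matrices $W$ and $N=W^{-1}$ are monotone. Since the eigenvalues of $N$ are distinct, $\Phi(N)=(1+\varepsilon)I$.

At the base point, $\operatorname{diag}(1,-1,1)W$ is symmetric with characteristic polynomial $\nu^3-\frac32\nu^2-\nu+\frac12$. This polynomial is negative at $\nu=100/53$, so $\|W\|>100/53$. The base matrix $N_0$ thus has smallest singular value less than $0.53$. Its largest singular value is at least $1$, because $1$ is an eigenvalue.

Let $u_-,u_+$ be corresponding orthonormal right singular vectors, and put $u(t)=u_-\cos t+u_+\sin t$. There is $t_0\in(0,\pi/2)$ at which $\|N_0u(t)\|$ equals $\sigma$ and has nonzero derivative.

*A two-dimensional block.* For $\lambda=\xi/\varepsilon$, the equation $\Phi(\lambda)=1+\varepsilon$ becomes

$$T(s\xi)\,T(\xi)\,(\varepsilon^2-\varepsilon\xi+\xi^2)(\varepsilon^2-\varepsilon b\xi+b^2\xi^2)=\varepsilon^4(1+\varepsilon).$$

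At $\varepsilon=0$, the root $\xi_0=e^{i\pi/3}$ is simple, since $0<s<1$. Let $\xi$ be its smooth continuation. For small $\varepsilon>0$, define

$$M=N\oplus(\xi/\varepsilon)\quad\text{on }\mathbb R^3\oplus\mathbb C\cong\mathbb R^5.$$

This matrix is invertible and monotone, and $\Phi(M)=(1+\varepsilon)I$.

*Making the steps maximal.* Start from $g_1=(u(t),\varepsilon^2r)$ with $r>0$, and put $g_{j+1}=T(\beta_jM)g_j$. The complex components of $g_2,g_3,g_4$ are

$$\varepsilon^2rT(s\xi),\qquad \theta:=rT(s\xi)(\varepsilon^2-\varepsilon\xi+\xi^2),\qquad \varepsilon^{-2}\theta\,(\varepsilon^2-\varepsilon b\xi+b^2\xi^2).$$

Define $F_j=\beta_{j+1}\|Mg_j\|/\|g_j\|$ for $1\le j\le4$, where $\beta_5=\beta_1$. These functions extend smoothly to $\varepsilon=0$; for $F_4$, first multiply $g_4$ by $\varepsilon^2$. At $\varepsilon=0$,

$$F_1=\|Nu(t)\|,\qquad F_2=bF_1,\qquad F_3=\frac{|\theta|}{\sqrt{\|T(N)u(t)\|^2+|\theta|^2}},\qquad F_4=s,$$

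where $|\theta|=r|T(s\xi_0)|$ is the complex modulus and $N$ depends only on $b$.

Since $T(N_0)^2=I$, the vector $T(N_0)u(t_0)$ is nonzero. We can therefore choose $r_0>0$ so that all four $F_j$ equal $\sigma$ at $(b,t,s,r)=(1,t_0,\sigma,r_0)$. At this point, the Jacobian of $(F_2/F_1,F_1,F_4,F_3)$ with respect to $(b,t,s,r)$ is triangular with nonzero diagonal. By the implicit function theorem, the system $F_1=\dots=F_4=\sigma$ remains solvable for small $\varepsilon>0$.

For these parameters and $z_1=M^{-1}g_1$, the periodic steps are exactly those of (5.1), and $z_{4m+1}=(1+\varepsilon)^mz_1$. □

**Example 5.2** (The factor $\kappa^2$ is necessary for $\chi=0$). Let $M=\operatorname{diag}(1,\kappa)$, $z_0=z_1=(1,\kappa^{-2})$ and $\beta_1=1/\kappa$. Then $z_2=(T(1/\kappa),\kappa^{-2})$. Since $T\ge3/4$, formula (5.1) gives $\beta_2\ge\sigma/\sqrt2$ and $\beta_3\ge3\sigma/5$. Using $T(t)\ge3t^2/4$, we obtain

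$$\|z_4\|\ge T(\kappa\beta_2)\,T(\kappa\beta_3)\,\kappa^{-2}\ge\frac{\sigma^4\kappa^2}{10}.$$

Thus the exponent $k=2$ in (3.1) cannot be lowered.

**Example 5.3** (One linear constraint). Put $\varepsilon=\sigma/12$, and take

$$C=\mathbb R\times\{0\},\qquad \mathcal A=M=\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon\end{pmatrix}.$$

The matrix $M$ is symmetric positive definite. A step $\beta$ from $z=(x,t)$ gives $v=z-w=(\beta(x+\varepsilon t),\,t)$ and

$$z^+=\big(T(\beta)x+\beta^2\varepsilon t,\ \ \beta^2\varepsilon x+\beta\varepsilon(1+\beta\varepsilon)t\big).$$

Start from $(1,0)$ and use the steps $2,\varepsilon^2,2,\varepsilon^2,\dots$. Both coordinates stay nonnegative, and the first grows by a factor of at least $9/4$ in each period.

The short steps satisfy (T1), because $\varepsilon^2\|M\|\le\sigma$. After a long step we have $t\ge\varepsilon x$. In the following short iteration, the first component of $v$ is therefore at most $2\varepsilon t$, so $\|Mv\|\le6\varepsilon\|v\|$. Hence the next long step also satisfies (T1). Theorem 3.2 thus does not extend to general $C$. For a related failure of projected Barzilai–Borwein steps, see [21].

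## 6. Concluding remarks

On affine monotone equations, Tseng's method needs no limit on step growth once $\sigma$ is below an absolute constant. Every weight $\chi\in(0,1/2]$ destroys this property, because the secant in (T1) no longer follows the residual. Test (T2) supplies the missing direction and restores convergence under (P1) or (P2). For normal operators, this covers all the parameters allowed in [1]. The examples in Sections 4 and 5 show that further protection is needed for global convergence on nonlinear or constrained problems.

Two questions remain open. First, for $\chi=0$ and general monotone matrices, we have located the critical value of $\sigma$ only between $0.12$ and $0.53$. Second, Theorem 3.4 uses a specially chosen first step and assumes $\sigma\le\chi^2$. It does not decide how maximal one-secant steps behave for generic initial data, or when $\chi$ is positive but much smaller than $\sigma$.

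## References

1. G. Alsahli, S. Salisu, N. Alotaibi, A perturbed convex combination method for pseudo-monotone variational inequalities with applications to blood supply chain networks, *AIMS Math.*, **11** (2026), 25229–25264.
2. G. M. Korpelevich, An extragradient method for finding saddle points and for other problems, *Ekon. Mat. Metody*, **12** (1976), 747–756.
3. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
4. R. I. Boţ, E. R. Csetnek, P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, *Eur. J. Oper. Res.*, **287** (2020), 49–60.
5. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.
6. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
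7. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, 2026, arXiv:2609.15936.
8. L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, 2026, arXiv:2604.07662.
9. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
10. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.*, **13** (1993), 321–326.
11. Y. H. Dai, L. Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.*, **22** (2002), 1–10.
12. D. Li, R. Sun, On a faster R-linear convergence rate of the Barzilai–Borwein method, 2021, arXiv:2101.00205.
13. S. Yang, Y. X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, 2026, arXiv:2608.07839.
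14. S. Yang, Y. X. Yuan, Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics, 2026, arXiv:2609.12084.
15. Y. H. Dai, L. Z. Liao, D. Li, An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations, In: *Optimization and Control with Applications*, Springer, 2005.
16. T. Kato, On an inequality of Hardy, Littlewood, and Pólya, *Adv. Math.*, **7** (1971), 217–218.
17. A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, In: *Conference on Learning Theory*, PMLR, **178** (2022), 778–816.
18. Y. H. Dai, W. W. Hager, K. Schittkowski, H. Zhang, The cyclic Barzilai–Borwein method for unconstrained optimization, *IMA J. Numer. Anal.*, **26** (2006), 604–627.
19. O. Burdakov, Y. H. Dai, N. Huang, Stabilized Barzilai–Borwein method, *J. Comput. Math.*, **37** (2019), 916–936.
20. Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, In: *Advances in Neural Information Processing Systems*, **37** (2024).
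21. Y. H. Dai, R. Fletcher, Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming, *Numer. Math.*, **100** (2005), 21–47.
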